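# A Sharp Spectral Sampling Lemma and Coherence-Free Nyström Bounds outside a Few Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nyström method approximates an $n\times n$ positive semidefinite matrix $G$ from $l$ of its columns, usually drawn uniformly without replacement. Relative-error guarantees for this choice rest on incoherence assumptions. We show that these assumptions can be dropped if a small, sample-dependent set of columns is exempted.

Our main result concerns any $n$ vectors spanning a space of dimension $r$. The second-moment matrix of a uniform sample dominates $1-\epsilon$ times that of the population, once an expected fraction $O(r/(\epsilon l))$ of the population is set to zero. There is no logarithmic factor and no moment or leverage condition. As $l/n\to0$ the constant tends to $1$, which is optimal.

A dimension-free form of this result gives two bounds for every $G$, in terms of its best rank-$k$ approximation $G_k$. Outside an expected fraction $O(k/l)$ of the rows and columns, the Nyström approximation has expected spectral error $O(\operatorname{tr}(G-G_k)/k)$. Outside an expected fraction $O(k/(\epsilon l))$, its rank-$k$ version has expected trace error at most $\operatorname{tr}(G-G_k)/(1-\epsilon)$. The latter fraction is optimal up to a constant for small $\epsilon$ and $l\ge k/\epsilon^2$.

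## 1 Introduction

Kernel methods, spectral clustering and manifold learning all operate on a matrix with one row and one column per data point. For large datasets this matrix cannot be formed. The Nyström method replaces it by a low-rank matrix built from a few of its columns (Williams and Seeger, 2000), so its accuracy depends on how those columns are chosen.

Kumar et al. (2009) found that uniform sampling without replacement was more accurate on real data than the standard non-uniform schemes, and they proved an additive error bound for it. They suggested that non-uniform sampling helps only when a few columns dominate the matrix. Later analyses obtained relative-error bounds by assuming that no column has large leverage (Talwalkar and Rostamizadeh, 2010; Gittens, 2011; Bach, 2013; Gittens and Mahoney, 2016). A single atypical data point can make such bounds vacuous.

This paper proves a form of that suggestion for every matrix: uniform sampling can fail only on a few columns. We show that a uniform sample spectrally dominates the rest of the data, up to an explicit additive term when the rank is large. We also determine how many columns must be left out. This yields bounds on the remaining principal submatrix in the spectral, Frobenius and trace norms. The trace bound applies to the rank-$k$ approximation studied by Kumar et al. (2009), with no change to the algorithm.

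The closest earlier result is due to Cohen et al. (2015). For data of rank $r$, their reweighting lemma and the matrix Chernoff bound give spectral domination outside a fraction $O(r\log r/(\epsilon^2l))$ of the columns. We reduce this to the optimal $O(r/(\epsilon l))$ and extend it to matrices of any rank. Their exceptional set is fixed before sampling, and no such set can avoid the logarithm.

Section 2 sets up notation. Section 3 reviews the known guarantees and compares sampling methods on several examples. Section 4 proves the sampling theorem, applies it to the Nyström method and gives lower bounds.

## 2 Preliminaries

Let $G\in\mathbb R^{n\times n}$ be symmetric positive semidefinite (SPSD), with eigenvalues $\sigma_1\ge\dots\ge\sigma_n$. Write $G=X^\top X$, where $X\in\mathbb R^{n\times n}$ has columns $x_1,\dots,x_n$. Let $G_k$ be a best rank-$k$ approximation of $G$, with $G_0=0$, and put $\tau_k=\operatorname{tr}(G-G_k)$.

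For $A\subseteq[n]$, let $\mathbf 1_A$ be its indicator vector, $X_A$ the corresponding columns of $X$, and $M[A]$ the corresponding principal submatrix of a matrix $M$. We write $\mathbf 1_j=\mathbf 1_{\{j\}}$ and
$$\Sigma_A=X_AX_A^\top=\sum_{i\in A}x_ix_i^\top .$$

Unless stated otherwise, $S$ is a uniformly random subset of $[n]$ of size $l<n$, and
$$p=\frac{l+1}{n+1}\ \ge\ \frac ln .$$
Let $C=X^\top X_S$ be the sampled columns of $G$, and let $W=G[S]$. The Nyström approximation and its rank-$k$ version are
$$\tilde G=CW^+C^\top,\qquad \tilde G_k=CW_k^+C^\top .$$

The matrix $P=X_SW^+X_S^\top$ projects onto the span of the sample. The matrix $P_k=X_SW_k^+X_S^\top$ projects onto the span of the top $\min(k,\operatorname{rank}W)$ eigenvectors of $\Sigma_S$. Thus
$$0\preceq G-\tilde G=X^\top(I-P)X\ \preceq\ X^\top(I-P_k)X=G-\tilde G_k. \tag{1}$$
Since $P_k$ is the best projection of rank at most $k$ for the sample,
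$$\operatorname{tr}(W-W_k)=\operatorname{tr}\big((I-P_k)\Sigma_S\big)\le\sum_{i\in S}(G-G_k)_{ii}. \tag{2}$$
The observable quantity $\hat\tau_k=\operatorname{tr}(W-W_k)/p$ therefore satisfies $\mathbb E\,\hat\tau_k\le\tau_k$.

Throughout, $O\subseteq[n]$ denotes an exceptional set and $T=[n]\setminus O$ its complement.

## 3 Comparison of Sampling Methods

### 3.1 Sampling Methods and Known Guarantees

Diagonal and column-norm sampling weight each column by its diagonal entry or its norm. Diagonal sampling has an additive error bound (Drineas and Mahoney, 2005). Sampling by ridge leverage scores attains spectral error $\lambda$ with $O(d_\lambda\log d_\lambda)$ columns, where $d_\lambda=\sum_i\sigma_i/(\sigma_i+\lambda)$, but the scores must first be estimated (Musco and Musco, 2017).

For uniform sampling without assumptions, several results control most columns one at a time.

- If $X$ has rank $r$, then on average at most $r(n-l)/(l+1)$ columns lie outside the span of the sample. This is the classical sampling lemma (Clarkson, 1995; Karger et al., 1995; Gärtner and Welzl, 2001).
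- Cohen et al. (2015) bound the expected sum of the leverage scores estimated from the sample by $rn/l$.
- Bhaskara and Kumar (2018), building on Chierichetti et al. (2017), consider $l\ge4k/\epsilon^2$. With probability at least $\epsilon^2/8$, a fraction $\epsilon^2/8$ of the columns lies within squared distance $(1+\epsilon)\tau_k/n$ of the span.

A spectral bound must also control how the errors of different columns align. Summing the individual leverage bounds, for instance, loses a factor $r$. Spectral lower bounds without a logarithm are known under moment or small-ball conditions (Srivastava and Vershynin, 2013; Koltchinskii and Mendelson, 2015; Oliveira, 2016). We impose no such condition.

### 3.2 Examples

Four examples show what form a guarantee for all matrices can take. Here $v_1,v_2,\dots$ are orthonormal vectors.

**Example 1: some columns must be exempted.** Let $l\ge\max(k,2)$. Repeat each of $v_1,\dots,v_k$ exactly $n/l$ times, and let the other $x_i$ be zero, so that $\tau_k=0$. As $n\to\infty$, each cluster is missed with probability tending to $(1-1/l)^l\ge1/4$. Any bound proportional to $\tau_k$ must therefore exempt $\Omega(kn/l)$ columns on average.

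**Example 2: the exempted set must depend on the sample.** Repeat each of $v_1,\dots,v_r$ exactly $n/r$ times, with $n$ large. A fixed set of at most $n/2$ columns leaves at least $r/2$ clusters represented. Hitting all of them takes $\Omega(r\log r)$ uniform samples.

**Example 3: non-uniform sampling can fail on almost all columns.** Take $l$ copies of $\alpha v_1$ and $n-l$ copies of $v_2$. As $\alpha\to\infty$, diagonal and column-norm sampling, with or without replacement, select only the first group with probability tending to one. The other $n-l$ columns then have error $1$, although $\tau_2=0$.

**Example 4: the errors must be compared with $\tau_k$.** Following Wang and Zhang (2013), let $G=I+\mathbf 1\mathbf 1^\top$. On the unsampled indices, $G-\tilde G=I+\mathbf 1\mathbf 1^\top/(l+1)$. Hence $\|(G-\tilde G)[T]\|_2\ge|T\setminus S|/(l+1)$. For $|T|\ge n/2$ and $n$ large this is of order $\tau_1/l$, far above $\|G-G_1\|_F=\sqrt{n-1}$.

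## 4 Coherence-Free Nyström Bound

We first recall a relaxation of the semidefinite order whose complexity is independent of the ambient dimension (Section 4.1). In this order we compare the sampled product $X_SX_S^\top$ with $X_TX_T^\top$ (Section 4.2). We then derive the Nyström bounds (Section 4.3) and examine their tightness (Section 4.4).

### 4.1 A Relaxed Semidefinite Order

For a symmetric $n\times n$ matrix $M$, let $e_j(M)$ be the $j$th elementary symmetric function of its eigenvalues, with $e_0=1$. This is also the sum of its $j\times j$ principal minors. We use the following classical result (Gårding, 1959; see also Caffarelli et al., 1985; Renegar, 2006).

**Theorem 1.** *For $1\le r\le n$, the set $\Gamma_r=\{M: e_1(M)>0,\dots,e_r(M)>0\}$ is an open convex cone. It is the connected component of $\{e_r>0\}$ containing $I$, and $e_r^{1/r}$ is concave on it. Its closure is $\{M:e_1(M)\ge0,\dots,e_r(M)\ge0\}$.*

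Write $A\succeq_rB$ if $A-B$ lies in this closure. The relation $A\succeq B$ implies $A\succeq_rB$. The converse holds if $M=A-B$ has rank at most $r$, because then every $e_j(M)$ is nonnegative and $\det(sI+M)>0$ for all $s>0$.

If $v$ is a unit vector and $Q=I-vv^\top$, expanding the principal minors in a basis containing $v$ gives
$$e_j(M+svv^\top)=e_j(M)+s\,e_{j-1}(QMQ). \tag{3}$$

Fix $r$. For $z\in\mathbb R^n$, define
$$M(z)=\sum_iz_ix_ix_i^\top,\qquad h(z)=e_r(M(z)),\qquad\Omega=\{z:M(z)\in\Gamma_r\}.$$
The polynomial $h$ is the generating polynomial of volume sampling (Deshpande et al., 2006), but we will evaluate it at points with negative coordinates. The function $g=\log h$ is concave on the open convex set $\Omega$ and tends to $-\infty$ at its boundary. For $z\in\Omega$, the gradient $t(z)=\nabla g(z)$ has three properties.

- **(P1)** $\langle t(z),z\rangle=r$, since $h$ is homogeneous of degree $r$.
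- **(P2)** If $M(y)\succeq_r0$, then $z+y\in\Omega$, $h(z+y)\ge h(z)$ and $\langle t(z),y\rangle\ge0$. Indeed, the ray $\{z+sy:s\ge0\}$ stays in $\Omega$, and $h^{1/r}$ is positive and concave on it, hence nondecreasing. In particular, $t_j(z)\ge0$ for all $j$.
- **(P3)** $h(z+s\mathbf 1_j)=h(z)(1+st_j(z))$, by (3). By connectedness, $z+s\mathbf 1_j\in\Omega$ whenever $1+st_j(z)>0$.

### 4.2 Spectral Bound for Matrix Multiplication

**Theorem 2.** *Let $x_1,\dots,x_n$ be arbitrary, let $1\le r\le l<n$, and let $\epsilon\in(0,1)$. To every set $S$ of size $l$ one can assign a set $O=O(S)$, with complement $T$, such that*
$$\Sigma_S\ \succeq_r\ (1-\epsilon)\,p\,\Sigma_T \tag{4}$$
*and, when $S$ is drawn uniformly without replacement,*
$$\mathbb E|O|\le\frac r{\epsilon p}\Big(\sqrt{1-p}+\sqrt{\epsilon p}\Big)^2\le\frac{2r}{\epsilon p}. \tag{5}$$
*Further, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
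$$|O|\le\frac{12r+6\log(1/\delta)}{\epsilon p}. \tag{6}$$

For data of rank at most $r$, the relation in (4) is the usual semidefinite order.

**Corollary 1.** *If $\operatorname{rank}X\le r$, then the set $O$ of Theorem 2 satisfies*
$$\frac1l\sum_{i\in S}x_ix_i^\top\ \succeq\ \frac{1-\epsilon}n\sum_{i\notin O}x_ix_i^\top,\qquad\quad\frac{\mathbb E|O|}n\le(1+\sqrt p)^2\,\frac r{\epsilon l}.$$

To prove Theorem 2 we may assume that $G$ is positive definite. Otherwise, apply the result to $G+\eta I$, and let $\eta\to0$ along a sequence on which the assignment $S\mapsto O(S)$ is constant. Condition (4) passes to the limit, since it is closed and depends on $X$ only through $G$. With this assumption, $\mathbf 1_A\in\Omega$ whenever $|A|\ge r$.

We first study the fractional version of $|O|$,
$$D(S)=\min\Big\{\sum_i(1-w_i):\ w\in[0,1]^n,\ \ M\big(\mathbf 1_S-(1-\epsilon)pw\big)\succeq_r0\Big\}.$$
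We choose weights by a concave program and show that they are stable when one column joins the sample. Stability gives bounds on the mean and the tail of $D$. A final step rounds the weights to a set.

#### Choice of Weights

Fix $b\in\{1,2\}$ and an integer $m$ with $r\le m\le l$. Put
$$\rho=(1-\epsilon)\frac{m+1}{n+1},\qquad a=\frac r{\epsilon(m+1)},\qquad\theta=\frac{\rho(n-m)}{(1-\rho)(m+1)}=1-\frac\epsilon{1-\rho}.$$
Note that $0\le\theta\le1-\epsilon$.

Let $|A|\ge m$. Consider the positive vectors $w$ that equal $1$ on $A$ and satisfy $z=\mathbf 1_A-\rho w\in\Omega$. Among them, maximize
$$g(\mathbf 1_A-\rho w)+\frac\rho b\sum_{j\notin A}(\log w_j-w_j).$$
In the free coordinates the domain is open and convex. It is nonempty because $(1-\rho)\mathbf 1_A\in\Omega$. The first term is at most $g(\mathbf 1_A)$ by (P2). Thus the objective is strictly concave and tends to $-\infty$ at the boundary and at infinity, so it has a unique maximizer $w(A)$. For $A=[n]$ there is nothing to choose.

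Let $z(A)=\mathbf 1_A-\rho w(A)$ and $t(A)=t(z(A))$. The optimality conditions read
$$w_j(A)=\frac1{1+b\,t_j(A)}\in(0,1],\qquad j\notin A. \tag{7}$$
For $j\notin A$, define
$$u_j(A)=w_j(A)\,t_j(A)=\frac{t_j(A)}{1+b\,t_j(A)}=\frac{1-w_j(A)}b .$$
Let $\bar u(A)$ be the average of these numbers over $j\notin A$, with $\bar u([n])=0$.

By (P1),
$$(1-\rho)\sum_{i\in A}t_i(A)=r+\rho\,(n-|A|)\,\bar u(A).$$
For $|A|\ge m+1$, this implies
$$\frac1{|A|}\sum_{i\in A}t_i(A)\le(1-\theta)a+\theta\,\bar u(A). \tag{8}$$

#### Stability Bound

We claim that for $|A|\ge m$ and $j\notin A$,
$$t_j(A\cup\{j\})\ge\frac{t_j(A)}{1+t_j(A)}. \tag{9}$$
Adding $j$ changes all the weights, so this does not follow from a rank-one update formula.

Let $w,z,t$ belong to $A$, and let $w',z',t'$ belong to $A\cup\{j\}$. We may assume $t_j'<t_j$. Consider the terms of $\langle t'-t,z-z'\rangle$.

- For $i\in A$, we have $z_i=z_i'$.
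- For $i\notin A\cup\{j\}$, the term is $\rho(t_i'-t_i)(w_i'-w_i)$, which is nonpositive by (7).
- For $i=j$, we have $z_j'-z_j=1-\rho+\rho w_j\le1$.

Therefore
$$\langle t'-t,z-z'\rangle\le t_j-t_j'. \tag{10}$$

For $s\ge0$ with $st_j'<1$, property (P3) and the concavity of $g$ give
$$g(z)+\log(1+st_j)=g(z+s\mathbf 1_j)\le g(z')+\langle t',z-z'\rangle+st_j',$$
$$g(z')+\log(1-st_j')=g(z'-s\mathbf 1_j)\le g(z)+\langle t,z'-z\rangle-st_j .$$
If $t_j'=0$, the first inequality fails for large $s$. So $t_j'>0$, and we may take $s=1/t_j'-1/t_j$. The two logarithms then sum to zero. Adding the inequalities and using (10) gives $s(t_j-t_j')\le t_j-t_j'$. Hence $s\le1$, which is (9).

#### Bound on Expectation

Take $b=1$ and $m=l$, so that $\rho=(1-\epsilon)p$. Let $j_1,\dots,j_n$ be a uniformly random ordering of $[n]$. Put $S_s=\{j_1,\dots,j_s\}$ and $\mu_s=\mathbb E\,\bar u(S_s)$.

We use the symmetry behind the classical sampling lemma. Given $S_s$, the index $j_{s+1}$ is uniform outside $S_s$. Given $S_{s+1}$, it is uniform inside $S_{s+1}$. By (9) and (8), for $l\le s<n$,
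$$\mu_s=\mathbb E\,u_{j_{s+1}}(S_s)\le\mathbb E\,t_{j_{s+1}}(S_{s+1})\le(1-\theta)a+\theta\mu_{s+1}.$$
Since $\mu_n=0$, backward induction gives $\mu_l\le a$. The weights $w(S)$ are feasible in the definition of $D(S)$, so
$$\mathbb E\,D(S)\le(n-l)a=\frac r\epsilon\cdot\frac{n-l}{l+1}=\frac{r(1-p)}{\epsilon p}. \tag{11}$$

#### Concentration Bound

We may assume $l\ge2r$, since otherwise the right side of (6) exceeds $n$. Following the conditioning idea of Marton (1986), we repeat the preceding argument inside an arbitrary event and pay for the change of measure in relative entropy.

Let $\mathcal B$ be a nonempty family of $l$-sets, with probability $\exp(-L)$ under uniform sampling. Draw $S$ uniformly from $\mathcal B$, and order it uniformly at random as $j_1,\dots,j_l$. Expectations in this step refer to this distribution.

For $0\le s<l$, let $\Delta_s\ge0$ be the expected relative entropy of the law of $j_{s+1}$ given $j_1,\dots,j_s$, with respect to the uniform law on $[n]\setminus S_s$. The chain rule gives $\sum_{s<l}\Delta_s=L$. Set $\Delta_l=1/2$.

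Take $b=2$ and any integer $m$ with $l/2\le m\le l$, and again write $\mu_s=\mathbb E\,\bar u(S_s)$. By (9),
$$-\log(1-u_j(A))=\log\Big(1+\frac{t_j(A)}{1+t_j(A)}\Big)\le t_j(A\cup\{j\}).$$
For probability laws $\nu,\nu_0$, the Gibbs inequality states that $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}\exp f$. Apply it conditionally on $j_1,\dots,j_s$, with $f(j)=\log(1-u_j(S_s))$ and $\nu_0$ uniform. For $m\le s<l$ we obtain
$$\mu_s\le\mathbb E\big[-\log(1-\bar u(S_s))\big]\le\Delta_s+\mathbb E\,t_{j_{s+1}}(S_{s+1}).$$

Given $S_{s+1}$, the index $j_{s+1}$ is still uniform inside it. Hence (8) yields
$$\mu_s-a\le\Delta_s+\theta(\mu_{s+1}-a).$$
Since $\mu_l\le1/2$ and $\theta\le1-\epsilon$,
$$\mu_m\le\frac r{\epsilon(m+1)}+\sum_{s=m}^l(1-\epsilon)^{s-m}\Delta_s .$$
The numbers $\Delta_s$ do not depend on $m$. There are at least $(l+1)/2$ choices of $m$, and over these choices the last sum totals at most $(L+1/2)/\epsilon$. So for some $m$, with the weights defined by that $m$,
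$$\mu_m\le\frac{2r+2L+1}{\epsilon(l+1)} .$$

To return to the full sample, put $w^*=\mathbb E[w(S_m)\mid S]$. We have $\mathbb E[\mathbf 1_{S_m}\mid S]=(m/l)\mathbf 1_S$, so convexity of the cone gives
$$M\Big(\mathbf 1_S-\frac{l\rho}m\,w^*\Big)\succeq_r0 .$$
Because $l\rho/m\ge(1-\epsilon)p$, the weights $w^*$ are feasible for $D(S)$. The average of $D$ over $\mathcal B$ is therefore at most
$$2(n-m)\mu_m\le\frac{4r+4L+2}{\epsilon p}.$$

Now let $\mathcal B$ be the family of samples that violate
$$D(S)\le\frac{4r+4\log(1/\delta)+2}{\epsilon p}. \tag{12}$$
If $\mathcal B$ is nonempty, the preceding bound forces $L>\log(1/\delta)$. Thus (12) holds with probability at least $1-\delta$.

#### Rounding

We show that for every $S$ and every $\kappa>1$, some set $O$ satisfies (4) and
$$|O|\le\kappa D(S)+\frac{\kappa r}{\kappa-1}. \tag{13}$$
For the semidefinite order, rounding results of this kind are known (Lau and Zhou, 2020). Our argument resembles the analysis of local search in experimental design (Madan et al., 2019).

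Put $\rho=(1-\epsilon)p$. Among the sets $T$ with $z=\mathbf 1_S-\rho\mathbf 1_T\in\Omega$, which include the empty set, choose one that maximizes $\kappa^{|T|}h(z)$. Then (4) holds. Let $t=t(z)$.

Removing an index $j\in T$ cannot increase the objective, so (P3) gives $\rho t_j\le\kappa-1$. For $j\in O$, either $\rho t_j\ge1$, or $j$ can be added and $\kappa(1-\rho t_j)\le1$. In both cases $\rho t_j\ge1-1/\kappa$.

Let $w$ attain $D(S)$. By (P1) and (P2),
$$r\ \ge\ \big\langle t,\;z-(\mathbf 1_S-\rho w)\big\rangle\ \ge\ \Big(1-\frac1\kappa\Big)\sum_{j\in O}w_j-(\kappa-1)\sum_{j\in T}(1-w_j).$$
Solving for $\sum_{j\in O}w_j$ and adding $\sum_{j\in O}(1-w_j)$ gives (13).

Finally, let $O(S)$ be a smallest set satisfying (4). Combining (11) and (13) with $\kappa=1+\sqrt{\epsilon p/(1-p)}$ gives the first inequality in (5). The second follows from the Cauchy–Schwarz inequality. Combining (12) and (13) with $\kappa=3/2$ gives (6). This proves Theorem 2. ∎

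### 4.3 Bound for Nyström Method

A single exceptional set serves for all ranks below $r$ and for three norms.

**Theorem 3.** *Let $G$ be any SPSD matrix, let $1\le r\le l<n$, and let $\epsilon\in(0,1)$. Sample $l$ columns uniformly without replacement. There is a set $O=O(S)$ satisfying (5) and (6) such that, for every sample and all $0\le k<r$,*
$$\operatorname{tr}\,(G-\tilde G_k)[T]\le\frac{\hat\tau_k}{1-\epsilon}, \tag{14}$$
$$\big\|(G-\tilde G)[T]\big\|_2\le\frac{\hat\tau_k}{(1-\epsilon)(r-k)}, \tag{15}$$
$$\big\|(G-\tilde G)[T]\big\|_F\le\frac{\hat\tau_k}{(1-\epsilon)\sqrt{r-k}}. \tag{16}$$
*In expectation, these bounds hold with $\tau_k=\operatorname{tr}(G-G_k)$ in place of $\hat\tau_k$.*

The choice $r=k+1$ in (14), and the choice $r=2k$, $\epsilon=1/2$ in (15), give the bounds stated in the abstract. The spectral bound also has a high-probability form in terms of $\tau_k$.

**Corollary 2.** *Let $0\le k<r\le l<n$ and $\delta\in(0,1/2)$. With probability at least $1-2\delta$, there is a set $O$ with*
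$$|O|\le\big(24r+13\log(1/\delta)\big)\frac nl\qquad\text{and}\qquad\big\|(G-\tilde G)[T]\big\|_2\le\frac{6\tau_k}{r-k}.$$

Given $\lambda>0$, let $k$ be the number of eigenvalues above $\lambda$, and let $r=k+1+\lfloor6\tau_k/\lambda\rfloor$. Since $k+\tau_k/\lambda\le2d_\lambda$, we have $r=O(1+d_\lambda)$. Hence, with probability at least $1-2\delta$,
$$l=O\Big(\frac{d_\lambda+\log(1/\delta)}\gamma\Big)$$
uniform columns give spectral error at most $\lambda$ outside a fraction $\gamma$ of the indices.

Theorem 3 also describes the effect of using a different fixed distribution.

**Corollary 3.** *Let $\pi$ be a distribution on $[n]$ with positive entries, let $0\le k<l$, and let $\epsilon\in(0,1)$. Draw $l$ indices independently from $\pi$. Form $P_k$ from the rescaled sample vectors $x_i/\sqrt{\pi_i}$, and put $\tilde G_k=X^\top P_kX$. There is a random set $O$, depending on the sample and on additional randomness, with*
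$$\mathbb E\,\pi(O)\le\frac{2(k+1)}{\epsilon l}\qquad\text{and}\qquad\mathbb E\operatorname{tr}\,(G-\tilde G_k)[T]\le\frac{\tau_k}{1-\epsilon}.$$

In this bound the distribution affects only how the exceptional set is measured. Diagonal sampling exempts a small share of the trace, which may be spread over nearly all the data points, as in Example 3. Uniform sampling exempts a small share of the points.

*Proof of Theorem 3.* Take $O$ from Theorem 2 and put $\rho=(1-\epsilon)p$. We apply Lemma 1, proved below, with $A=\Sigma_S$ and $B=\rho\Sigma_T$.

Part (a) with $\Pi=P_k$, together with (1) and (2), gives (14). The matrices $\Sigma_S$ and $W$ have the same nonzero eigenvalues, so part (b) gives
$$\rho\,\Sigma_T\preceq\Sigma_S+\frac{p\,\hat\tau_k}{r-k}\,I .$$
Multiply on both sides by $I-P$, which annihilates $\Sigma_S$. This yields (15), because $(I-P)\Sigma_T(I-P)$ and $(G-\tilde G)[T]$ have the same spectral norm.

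Finally, (16) follows from (1), (14), (15) and the inequality $\|E\|_F^2\le\|E\|_2\operatorname{tr}E$ for SPSD $E$. ∎

*Proof of Corollary 2.* If $\tau_k=0$, apply Theorem 3 directly with $\epsilon=1/2$. Otherwise put $L=\log(1/\delta)$, $c_i=(G-G_k)_{ii}$ and $c=p\tau_k/L$. The set $O_0=\{i:c_i>c\}$ has at most $L/p$ elements.

Let $Z=\sum_{i\in S\setminus O_0}c_i$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Since $\exp(x)\le1+2x$ on $[0,1]$,
$$\mathbb E\exp(Z/c)\le\Big(1+\frac{2\tau_k}{nc}\Big)^l\le\exp(2L).$$
Thus $Z\le3p\tau_k$ with probability at least $1-\delta$.

Replace the vectors indexed by $O_0$ with zero, and apply Theorem 3 with $\epsilon=1/2$ to the resulting Gram matrix. As in (2), its sampled block $W'$ satisfies $\operatorname{tr}(W'-W'_k)\le Z$. Add $O_0$ to its exceptional set. Restoring the original vectors can only enlarge the span of the sample, so by (1) it cannot increase the error on $T$. A union bound with (6) completes the proof. ∎

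*Proof of Corollary 3.* Draw $N=l^2+2l$ independent indices $I_1,\dots,I_N$ from $\pi$. Apply Theorem 3, with $r=k+1$, to the vectors $y_s=x_{I_s}/\sqrt{\pi_{I_s}}$, and call the exceptional set $O'$. The draws in a uniform $l$-subset $S\subset[N]$ have the law of the required sample. As in (2), their Gram matrix satisfies $\mathbb E\operatorname{tr}(W-W_k)\le l\tau_k$.

Let $s$ be uniform on $[N]\setminus S$. Then $I_s$ has law $\pi$ and is independent of the sample. Place $i$ in $O$ with probability $\Pr[s\in O'\mid\text{sample},\,I_s=i]$. Then
$$\mathbb E\,\pi(O)=\Pr[s\in O'],\qquad\mathbb E\operatorname{tr}\,(G-\tilde G_k)[T]=\mathbb E\Big[\mathbf 1\{s\notin O'\}\,\|(I-P_k)y_s\|^2\Big].$$
Both claims follow from (5), (14) and the identity $(N+1)/((l+1)(N-l))=1/l$. ∎

**Lemma 1.** *Let $A$ and $B$ be SPSD with $A\succeq_rB$, and let $0\le k<r$. Then:*

*(a) $\operatorname{tr}((I-\Pi)B)\le\operatorname{tr}((I-\Pi)A)$ for every orthogonal projection $\Pi$ of rank at most $k$;*

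*(b) $B\preceq A+\dfrac{\operatorname{tr}(A-A_k)}{r-k}\,I$.*

*Proof.* Let $M=A-B$. For a unit vector $v$ and every $s\ge0$, we have $M+svv^\top\succeq_r0$. Letting $s\to\infty$ in (3) shows that $QMQ\succeq_{r-1}0$ when $r\ge2$. Iterating over an orthonormal basis of the range of $\Pi$ gives
$$(I-\Pi)M(I-\Pi)\succeq_{r-k}0. \tag{17}$$
In particular this matrix has nonnegative trace, which is (a). The derivation of (17) used only $M\succeq_r0$.

For (b), let $\lambda_1\ge\dots\ge\lambda_n=-\beta$ be the eigenvalues of $M$. We may assume $\beta>0$. Raise every negative eigenvalue except the last to zero, which preserves the relation $\succeq_r0$. Then remove the top $k$ eigenvectors using (17).

Put $y=(\lambda_{k+1}^+,\dots,\lambda_{n-1}^+)$ and $q=r-k$. We obtain $e_i(y)\ge\beta e_{i-1}(y)$ for $1\le i\le q$. Hence $e_{q-1}(y)>0$. Since $y$ is nonnegative,
$$q\beta\,e_{q-1}(y)\le q\,e_q(y)\le e_1(y)\,e_{q-1}(y).$$
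Thus $\beta\le e_1(y)/q$. Finally, $M\preceq A$ and $A\succeq0$ imply $e_1(y)\le\operatorname{tr}(A-A_k)$. ∎

### 4.4 Analysis of Bound

We first show that the leading constant in Theorem 2 cannot be lowered for any $\epsilon$.

**Proposition 1.** *Fix $\epsilon\in(0,1)$, and let $r\to\infty$ with $l=\lceil r/\epsilon^2\rceil$ and $n=r^2$. There are $n$ vectors of rank $r$ for which every assignment satisfying (4) has*
$$\mathbb E|O|\ge(1-o(1))\,\frac r{\epsilon p}.$$

*Proof.* Take independent standard Gaussian vectors in $\mathbb R^r$. Let $q=\lceil\sqrt r\rceil$, and let $\Pi$ project onto the eigenvectors of the $q$ smallest eigenvalues of the $r\times r$ matrix $\Sigma_S$. The empirical spectral distribution of $\Sigma_S/l$ converges to a law with support $[(1-\epsilon)^2,(1+\epsilon)^2]$ (Marchenko and Pastur, 1967). So, with probability tending to one,
$$\operatorname{tr}(\Pi\Sigma_S)\le ql\big((1-\epsilon)^2+o(1)\big).$$

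For $i\notin S$, the variable $\|\Pi x_i\|^2/q$ has mean $1$ and variance $2/q$. Hence $\sum_{i\notin S}\big|\|\Pi x_i\|^2/q-1\big|=o(n)$ in probability. As $l=o(n)$, it follows that $\operatorname{tr}(\Pi\Sigma_T)\ge q(|T|-o(n))$ simultaneously for all $T$.

Here (4) is a semidefinite inequality, so it forces $|T|\le(1-\epsilon+o(1))n$. Therefore $|O|\ge(\epsilon-o(1))n=(1-o(1))r/(\epsilon p)$ with probability tending to one. Averaging over the vectors yields a fixed example. ∎

Example 1 shows that $\Omega(kn/l)$ exceptional columns are needed in (14)–(16). For the rank-$k$ approximation, the factor $1/\epsilon$ is needed as well.

**Proposition 2.** *There is a constant $\epsilon_0>0$ with the following property. For all $\epsilon\le\epsilon_0$, $k\ge1$ and $l\ge k/\epsilon^2$, there is an SPSD matrix $G$ for which every choice of $O$ with $\mathbb E\operatorname{tr}\,(G-\tilde G_k)[T]\le\tau_k/(1-\epsilon)$ satisfies*
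$$\mathbb E|O|\ge\frac{kn}{1600\,\epsilon l}.$$

*Proof.* Take $\epsilon_0\le1/40$. Let $u=\lfloor1/(40\epsilon)\rfloor$ and $n=ql$, with $q$ large. Using $2k$ orthonormal vectors $v_c$, form $k$ light clusters of $u^2q$ copies each and $k$ heavy clusters of $(u^2+u)q$ copies each. Let the remaining vectors be zero. Then $\tau_k=ku^2q$.

Pair each light cluster with a heavy one. Call a pair inverted if its light cluster receives strictly more samples. As $q\to\infty$, the heavy count minus the light count converges in law to a sum of $l$ independent, identically distributed variables with values in $\{-1,0,1\}$. This sum has mean $u$ and variance at least $2u^2$. By the Berry–Esseen theorem, it is negative with probability at least $\Phi(-1/\sqrt2)-O(1/u)$, where $\Phi$ is the standard normal distribution function. So, for small $\epsilon_0$ and large $q$, each pair is inverted with probability at least $1/5$.

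Put $a_c=\|P_kv_c\|^2$ and $H=\sum_{c\text{ heavy}}(1-a_c)$. Since $\sum_ca_c\le k$,
$$\sum_{c\text{ light}}a_c\le H\qquad\text{and}\qquad\operatorname{tr}(G-\tilde G_k)\ge\tau_k+uqH .$$
In an inverted pair, either $a_c=0$ for the heavy cluster or $a_c=1$ for the light one. The number of inverted pairs is therefore at most $2H$, and $\mathbb EH\ge k/10$.

Each diagonal entry of $G-\tilde G_k$ is at most $1$. Hence
$$\mathbb E|O|\ge\frac{uqk}{10}-2\epsilon\tau_k\ge\frac{uqk}{20}\ge\frac{kn}{1600\,\epsilon l}. \qquad ∎$$

Theorem 3 also gives a bound on the whole matrix. Take $r=k+1\le l$ and charge each exceptional index its full diagonal entry. Then
$$\mathbb E\operatorname{tr}(G-\tilde G_k)\le\frac{\operatorname{tr}(G-G_k)}{1-\epsilon}+\frac{2(k+1)}{\epsilon l}\,n\max_iG_{ii}.$$
The additive term of Kumar et al. (2009) is of order $(k/l)^{1/4}\,n\max_iG_{ii}$. Their leading term is $\|G-G_k\|_F$, so neither bound implies the other.

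For the trace bound (14), the exceptional set is easy to identify. Among sets of a given size, the best one consists of the largest diagonal entries of $G-\tilde G_k$. Computing these requires only $C$ and the diagonal of $G$.

## 5 Conclusion

For every SPSD matrix, the Nyström method with uniform sampling without replacement has error controlled by the spectral tail, outside a small and sample-dependent set of rows and columns. The underlying result is a spectral form of the classical sampling lemma. It has an optimal leading constant and an exponential tail, and it needs neither incoherence nor logarithmic oversampling.

Two limitations remain. The error on the retained indices is compared with the tail $\tau_k$ of the entire matrix. Also, our construction of the exceptional set for the spectral and Frobenius bounds uses all of $G$. We do not know how few entries suffice to find such a set.

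## References

F. Bach. Sharp analysis of low-rank kernel matrix approximations. In *COLT*, 2013.

A. Bhaskara and S. Kumar. Low rank approximation in the presence of outliers. arXiv:1804.10696, 2018.

L. Caffarelli, L. Nirenberg, and J. Spruck. The Dirichlet problem for nonlinear second order elliptic equations, III: Functions of the eigenvalues of the Hessian. *Acta Mathematica*, 155, 1985.

F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, and D. P. Woodruff. Algorithms for $\ell_p$ low-rank approximation. In *ICML*, 2017.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. In *SODA*, 2006.

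P. Drineas and M. W. Mahoney. On the Nyström method for approximating a Gram matrix for improved kernel-based learning. *JMLR*, 6, 2005.

L. Gårding. An inequality for hyperbolic polynomials. *Journal of Mathematics and Mechanics*, 8, 1959.

B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 2001.

A. Gittens. The spectral norm error of the naive Nyström extension. arXiv:1110.5305, 2011.

A. Gittens and M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. *JMLR*, 17, 2016.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *Journal of the ACM*, 42(2), 1995.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015.

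S. Kumar, M. Mohri, and A. Talwalkar. Sampling techniques for the Nyström method. In *AISTATS*, 2009.

L. C. Lau and H. Zhou. A spectral approach to network design. In *STOC*, 2020.

V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. In *COLT*, 2019.

V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Matematicheskii Sbornik*, 72, 1967.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3), 1986.

C. Musco and C. Musco. Recursive sampling for the Nyström method. In *NIPS*, 2017.

R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166, 2016.

J. Renegar. Hyperbolic programs, and their derivative relaxations. *Foundations of Computational Mathematics*, 6, 2006.

N. Srivastava and R. Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. *Annals of Probability*, 41(5), 2013.

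A. Talwalkar and A. Rostamizadeh. Matrix coherence and the Nyström method. In *UAI*, 2010.

S. Wang and Z. Zhang. Improving CUR matrix decomposition and the Nyström approximation via adaptive sampling. *JMLR*, 14, 2013.

C. K. I. Williams and M. Seeger. Using the Nyström method to speed up kernel machines. In *NIPS*, 2000.
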